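# Minimax Trend Estimation in the Multilevel Hurdle Model with an Unknown Random-Effects Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

A multilevel spline model lets a latent group parameter scatter around a smooth trend. We determine how well the trend can be recovered, up to an additive constant, when the first level is the complementary log-log hurdle model with equal exposures. The trend lies in a second-order Sobolev ball, and the random effects are i.i.d. from an unknown law with bounded variance. With one or two responses per group, the trend is not identified. With $J$ equally spaced groups of $n\ge3$ responses, the minimax $L_2$ risk has order

$$J^{-2/5}+\exp\{-\Theta(\sqrt{n\log J})\},$$

uniformly in $n$ and $J$. Hence no fixed group size gives a polynomial minimax rate, and order $\log J$ responses per group are necessary and sufficient to match an observer of the latent parameters. Three responses match that observer if the underlying intensity varies at least threefold along the trend. For unequal exposures we give an exact arithmetic criterion for identification.

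KEY WORDS: analytic continuation, complementary log-log link, hurdle model, linear forms in logarithms, minimax rate, smoothing spline.

## 1 Introduction

Data assembled from many sources often arrive in groups indexed by time. A convenient description gives each group its own parameter and treats these parameters as a smooth trend plus random effects. Hwang, Lee, Cho and Zhang (n.d.) estimate such a trend by fitting each of $J$ groups separately and applying a weighted smoothing spline to the results. Their application uses a hurdle model (Mullahy, 1986) with the complementary log-log link.

Their theory aims to show that nothing is lost by not observing the group parameters. It gives the rate $J^{-2/5}$ of ordinary nonparametric regression (Stone, 1982) for arbitrary i.i.d. random effects with finite variance, assuming that the first-step uncertainty vanishes uniformly. This leaves two questions open. How large must the groups be before any method attains that rate? What can be learned from smaller groups?

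We answer both questions for the hurdle model with a group-specific intercept and equal exposures, taking as the target the trend up to an additive constant. Two responses per group do not identify it, and three do. For all group sizes $n\ge3$ simultaneously, the minimax risk over a Sobolev ball has order $J^{-2/5}+\exp\{-\Theta(\sqrt{n\log J})\}$. The second term comes from trends of small range. For trends whose range is at least $\log3$, three responses give the rate $J^{-2/5}$.

Sensitivity to the random-effects law has been debated for a long time (Heckman and Singer, 1984; McCulloch and Neuhaus, 2011). Distribution-free results for binary panels mostly concern covariates that vary within groups (Chamberlain, 2010; Bonhomme, 2012; Davezies et al., 2020), approximations that improve with group size (Dhaene and Weidner, 2023; Beyhum et al., 2026), or the mixing law itself (Lee and Kennedy, 2026). A trend is constant within each group, so differencing out the group effect removes it too.

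The closest earlier work is on mixed proportional hazards, where the data also reveal a Laplace transform. Elbers and Ridder (1982), Ridder (1990) and Honoré (1993) study identification, and Brinch (2008) identifies interval-censored models through time-varying covariates. Ishwaran (1996) obtains slow rates for a Weibull mixture with exactly observed durations. Here each group supplies only finitely many values of the transform, at arguments that depend on an unknown function. We know of no earlier minimax rate for this problem.

Several classical ideas enter the proofs. The nonidentified examples use the semi-stable laws of Lévy (1937), and the role of the numbers 2 and 3 is familiar from the characterization of stable laws (Feller, 1971). The lower bound is a moment-matching argument in the tradition of Lepski et al. (1999). The upper bound uses the two-constants method of potential theory (Ransford, 1995), a two-period argument in the spirit of Fine and Wilf (1965), and the bound of Baker (1975) for linear forms in logarithms. The main new step is Lemma 5, a nonlinear stability inequality whose exponent has the correct order in the group size.

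Section 2 sets out the model and the estimator, and Section 3 states the main results. Section 4 applies them to unequal populations, and Section 5 discusses their limits. All proofs are in the Appendix.

## 2 Model and Methodology

### 2.1 Multilevel Model

Group $j=1,\ldots,J$ is observed at time $z_j=j/J$ and has counts $y_{1j},\ldots,y_{nj}$. Given the latent parameters, the counts are independent, with

$$P(y_{ij}=0\mid\beta_j)=\exp(-w_ie^{\beta_j}),\qquad \beta_j=\mu(z_j)+\xi_j. \tag{1}$$

The exposures $w_i>0$ are known, and the $\xi_j$ are i.i.d. with unknown law $G$. We speak of *unit exposures* when every $w_i=1$. In a hurdle model the positive counts have separate parameters, so we retain only the indicators $\mathbb I(y_{ij}=0)$.

Define

$$H(t)=\int\exp(-e^{t+\xi})\,dG(\xi).$$

A set of units with total exposure $W$ has only zero counts with probability

$$H(\mu(z_j)+\log W). \tag{2}$$

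These *void probabilities* determine the law of a group by inclusion and exclusion. Both $H$ and $\mu$ are unknown, and only the known shifts $\log W$ can separate them.

Write $\|\cdot\|$ for the norm of $L_2[0,1]$. We measure error by

$$\|\hat\mu-\mu\|_*=\inf_{c\in\mathbb R}\|\hat\mu-\mu-c\|,$$

which compares changes over time. The constant has to be removed. If $\mu$ is flat, the data reveal only the expectations of finitely many bounded functions of $\beta_j$, and these do not determine its mean.

### 2.2 Estimation

The estimator has two steps. First, each group reports statistics $T_j^{(1)},\ldots,T_j^{(d)}$, specified below. Let $m_k(z;\mu,G)$ be the expectation of the $k$th statistic for a group at time $z$. Let $\hat m_k$ be the cubic smoothing spline that minimizes

$$\sum_j\{T_j^{(k)}-m(z_j)\}^2+J^{1/5}\int(m'')^2.$$

Second, we choose $(\hat\mu,\hat G)$ to minimize

$$\mathcal D(\mu,G)=\sum_{k=1}^d\Big[\|\hat m_k-m_k(\cdot;\mu,G)\|+J^{1/10}\max_{l\le J}\Big|\frac1J\sum_{j\le l}\{T_j^{(k)}-m_k(z_j;\mu,G)\}\Big|\Big]. \tag{3}$$

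The minimum is over a fixed finite set of pairs satisfying (A1) and (A2) below. This set is chosen so that its vectors $(m_1,\ldots,m_d)$ form a $J^{-1}$-net, in the supremum norm, of all such vectors.

The statistics depend on the group size. We describe them for unit exposures, using a small constant $c_*$ and a large constant $C_*$ that are fixed in the Appendix.

If $n<C_*\log J$, take $d=\min(n,\lfloor c_*\log J\rfloor)$ and

$$T_j^{(k)}=\mathbb I(y_{1j}=\cdots=y_{kj}=0). \tag{4}$$

If $n\ge C_*\log J$, take $d=2$ and $m=\lfloor n/2\rfloor$, and let $X_j$ count the zeros among the first $m$ responses. With $M$ and $\sigma$ as in (A1) and (A2), put $x_*=\exp(-e^{M+2\sigma})$ and $f(x)=(x-x_*/2)_+^3$. The statistics are

$$\begin{aligned}T_j^{(1)}&=f(X_j/m),\\ T_j^{(2)}&=X_j\Big\{f\Big(\frac{X_j}m\Big)-f\Big(\frac{X_j-1}m\Big)\Big\}\sum_{l=1}^m\frac{\mathbb I(y_{m+1,j}>0,\ldots,y_{m+l,j}>0)}l.\end{aligned} \tag{5}$$

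The second is a nearly unbiased estimate of $-\frac{d}{d\beta}E(T^{(1)}\mid\beta)$.

## 3 Theoretical properties

Fix $M,\sigma>0$. We use two assumptions.

(A1) The trend belongs to the second-order Sobolev space, with $\|\mu\|_\infty\le M$ and $\|\mu''\|\le M$.

(A2) The law $G$ has mean zero and variance at most $\sigma^2$.

No density, symmetry or further moment is required of $G$. A pair $(\mu,G)$ satisfying both assumptions is called *admissible*. The minimax risk is

$$R_{n,J}=\inf_{\hat\mu}\ \sup_{(\mu,G)\text{ admissible}}E\|\hat\mu-\mu\|_*.$$

We first settle identification. Let $\Gamma$ be the additive subgroup of $\mathbb R$ generated by the numbers $\log(W/W')$, where $W$ and $W'$ are total exposures of nonempty sets of units.

**Theorem 1.** *Fix the exposures in model (1).*

*(a) If $\Gamma$ is dense, two admissible pairs that give the same group law at every $z\in[0,1]$ have trends that differ by a constant.*

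*(b) If $\Gamma$ is not dense, there are two such pairs whose trends do not differ by a constant. In particular, $\inf_JR_{n,J}>0$.*

With unit exposures, $\Gamma$ is generated by $\log1,\ldots,\log n$. It is dense exactly when $n\ge3$. The next theorem, our main result, covers all these group sizes.

**Theorem 2.** *Consider model (1) with unit exposures, under (A1) and (A2). There are constants $c,C>0$, depending only on $M$ and $\sigma$, such that for all $n\ge3$ and $J\ge3$,*

$$c\Big\{J^{-2/5}+e^{-C\sqrt{n\log J}}\Big\}\le R_{n,J}\le C\Big\{J^{-2/5}+e^{-c\sqrt{n\log J}}\Big\}.$$

*The estimator of Section 2.2 attains the upper bound.*

The following heuristic explains the second term. A trend of range $r$ exposes about $K=\log J/\log(1/r)$ Taylor coefficients at each of the $n$ shifts in (2). These $nK$ numbers fix the scale of the trend to relative accuracy $e^{-cnK}$. The resulting error $re^{-cnK}$ is largest when $\log(1/r)$ has order $\sqrt{n\log J}$.

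Theorems 1 and 2 immediately give the critical group size.

**Corollary 1.** *With unit exposures, there are constants $c,C>0$ such that $R_{n,J}\asymp J^{-2/5}$ when $n\ge C\log J$, and $R_{n,J}\ge cJ^{-1/5}$ when $n\le c\log J$. If $n=o(\log J)$, then $J^aR_{n,J}\to\infty$ for every $a>0$.*

Trends bounded away from the constants are easier to estimate, but the exponent still depends on their range. Let $R_{n,J}(r)$ be the minimax risk over admissible pairs with $\max\mu-\min\mu\ge r$.

**Theorem 3.** *Take unit exposures, fix $n\ge3$ and $r$, and let $J\to\infty$.*

*(a) If $\log3\le r<2M$, then $R_{n,J}(r)\asymp J^{-2/5}$.*

*(b) If $0<r\le\min(1,M)/2$, then for all large $J$,*

$$J^{-C\theta}\le R_{n,J}(r)\le J^{-c\theta},\qquad \theta=\frac n{n+\log(1/r)},$$

*where $c,C>0$ depend only on $M$ and $\sigma$.*

*The estimator of Section 2.2 attains both upper bounds without knowledge of $r$.*

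## 4 Application

In regional count data, the natural exposure of a unit is its population. Unequal exposures supply additional shifts in (2), and their arithmetic affects what can be learned.

**Corollary 2.** *Consider model (1) under (A1) and (A2).*

*(a) Fix positive integer exposures, with either $n\ge3$, or $n=2$ and $w_1\ne w_2$. Then $\log(1/R_{n,J})\asymp\sqrt{\log J}$ as $J\to\infty$.*

*(b) If $w_i=2^{i-1}$, then $\log(1/R_{n,J})\asymp\sqrt{2^n\log J}$ as $J\to\infty$, uniformly over $4\le2^n\le\log J$.*

*(c) For every positive sequence $e_J\to0$, there is $x>1$ such that the exposures $(1,x)$ identify the trend up to a constant, but $R_{2,J}>e_J$ for infinitely many $J$.*

Part (b) concerns the dilution series of Fisher (1922). It gives a polynomial rate with only about $\log_2\log J$ responses per group. Part (c) shows that some arithmetic hypothesis is needed in part (a). Unequal exposures can also fail to identify the trend. If $x$ is the golden ratio, the totals are $1,x,x^2$, and Theorem 1(b) applies.

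The concert study of Hwang et al. (n.d.) places the latent parameter on a covariate:

$$P(y_{ij}=0\mid\beta_j)=\exp(-e^{x_i\beta_j}). \tag{6}$$

Polynomial minimax rates are impossible in this model as well.

**Proposition 1.** *Replace the first level of (1) by (6), with $n$ and $x_1,\ldots,x_n>0$ fixed. Under (A1) and (A2), $J^aR_{n,J}\to\infty$ for every $a>0$. If three of the $x_i$ coincide, then also $R_{n,J}\le Ce^{-c\sqrt{\log J}}$ for some $c,C>0$.*

## 5 Summary and Discussion

For the hurdle model with equal exposures and an unknown random-effects law, we have determined the cost of not observing the group parameters. The trend becomes identifiable, up to a constant, at three responses per group. The latent regression rate becomes attainable over the whole Sobolev ball at order $\log J$ responses.

Three limitations remain. The bounds determine the exponent in the second term only up to a constant factor. The estimator uses $M$ and $\sigma$ and searches a large net, so we make no claim of computational efficiency. For model (6) with distinct covariates, we prove a lower bound and leave the exact rate open.

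## Appendix

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $M$ and $\sigma$ and may change between occurrences. Assumption (A1) gives $\|\mu'\|_\infty\le3M$.

Let $(\mu,G)$ and $(\tilde\mu,\tilde G)$ be admissible. Their functions $H$ and $\tilde H$ are decreasing bijections from $\mathbb R$ to $(0,1)$. Put

$$\phi=\tilde H^{-1}\circ H,\qquad p(t)=\phi(t)-t,\qquad I=\mu([0,1]).$$

### A.1 Auxiliary lemmas

**Lemma 1.** *(a) The function $H$ is holomorphic and bounded by one on $|\operatorname{Im}t|<\pi/2$, and $|H^{(l)}|\le l!$ on $|\operatorname{Im}t|\le1/2$. For real $t$,*

$$-H'(t)\ge\tfrac34\exp(t-2\sigma-e^{t+2\sigma}).$$

*(b) Let $|\operatorname{Im}s|<1/2$ and $\lambda=\tilde H'(s)\ne0$. If $|x|<|\lambda|^2/6$, the equation $\tilde H(s+u)-\tilde H(s)=x$ has exactly one root with $|u|<|\lambda|/4$. This root equals $\sum_{l\ge1}b_l(s)x^l$. The function $\tilde H'(s)^{2l}b_l(s)$ extends holomorphically to $|\operatorname{Im}s|<1/2$ and is bounded there by $6^l/4$.*

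*(c) For each compact interval $T$ there is $\varrho>0$, depending only on $T$ and $\sigma$, such that $\phi$ extends holomorphically to the complex $\varrho$-neighborhood of $T$. The extension satisfies $|\phi|\le1/\varrho$ and $|\operatorname{Im}\phi|\le1/4$.*

*Proof.* (a) In the strip, $e^{t+\xi}$ has positive real part. Cauchy's estimate on unit discs bounds the derivatives. The last bound follows from $P(|\xi|\le2\sigma)\ge3/4$.

(b) On the circle $|u|=|\lambda|/4\le1/4$, part (a) gives

$$|\tilde H(s+u)-\tilde H(s)-\lambda u|\le\frac{|u|^2}{1-|u|}\le\frac{|\lambda|^2}{12}.$$

Rouché's theorem gives a unique root, which is holomorphic in $x$. Cauchy's estimate gives $|b_l|\le(6/|\lambda|^2)^l/4$. By Lagrange inversion, $\lambda^{2l-1}b_l$ is a polynomial in $\tilde H'(s),\ldots,\tilde H^{(l)}(s)$, which gives the extension.

(c) Part (a) keeps $H(T)$ uniformly away from 0 and 1. By Chebyshev's inequality, $\tilde H$ approaches its limits at $\pm\infty$ uniformly in $\tilde G$. Thus $\phi(T)$ lies in a fixed compact interval. For $t_1\in T$, apply (b) with $s=\phi(t_1)$ and $x=H(t)-H(t_1)$. The root is real for real $t$, by uniqueness, so it extends $\phi(t)-\phi(t_1)$ to a disc of fixed radius. These extensions agree on overlaps. □

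In particular, each derivative of $p$ is bounded on compact intervals, uniformly in $G$ and $\tilde G$.

**Lemma 2.** *Let $\Omega$ be the complex $\varrho$-neighborhood of a compact interval $T$. Let $S\subset T$ be a finite union of closed intervals of positive length, and define*

$$U(s)=\frac1{|S|}\int_S\Big(1+\log^+\frac1{|s-x|}\Big)dx.$$

*Suppose $F$ is holomorphic on $\Omega$, with $|F|\le1$ on $\Omega$ and $|F|\le\eta\le1$ on $S$. Then*

$$|F(s)|\le\eta^{cU(s)/\max_SU},\qquad s\in T,$$

*where $c>0$ depends only on $T$ and $\varrho$.*

*Proof.* On $T\times T$, the Green function $g(s,x)$ of $\Omega$ is comparable to $1+\log^+(1/|s-x|)$. Hence $V(s)=|S|^{-1}\int_Sg(s,x)\,dx$ is comparable to $U$ on $T$. The function $V$ is continuous, harmonic off $S$, and zero on $\partial\Omega$. The maximum principle on $\Omega\setminus S$ gives $\log|F|\le(\log\eta)V/\max_SV$. □

The next lemma uses a special case of Theorem 3.1 of Baker (1975). If $e^a$ and $e^b$ are multiplicatively independent positive rationals, there is $\kappa_0>0$ such that

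$$|ua+vb|\ge\max(|u|,|v|,2)^{-\kappa_0} \tag{A.1}$$

for all integers $u,v$ that are not both zero.

**Lemma 3.** *Let $a,b>0$ satisfy (A.1), and put $\kappa=\kappa_0+1$. Let $l\ge2$, and suppose $q\in C^l[0,a+b]$ satisfies $|q^{(l)}|\le\Lambda$ and*

$$|q(s+a)-q(s)|\le\eta\quad(0\le s\le b),\qquad |q(s+b)-q(s)|\le\eta\quad(0\le s\le a).$$

*Then, with $C$ depending only on $a,b,l$,*

$$\|q'\|_\infty\le C\big\{\eta+(1+\Lambda)\eta^{(l-1)/(l-1+\kappa)}\big\}.$$

*Proof.* Consider the orbit of 0 under rotation by $a$ on the circle $[0,a+b)$. Each step adds $a$ or subtracts $b$, and so changes $q$ by at most $\eta$.

Put $\alpha=a/(a+b)$. For each $N$, Dirichlet's theorem gives coprime $u,v$ with $1\le v\le N$ and $|v\alpha-u|\le1/N$. By (A.1), $v\ge cN^{1/\kappa_0}$. Comparison with rotation by $u/v$ shows that the first $v$ orbit points leave gaps of length at most $3(a+b)/v$. Thus $Ch^{-\kappa_0}$ steps leave gaps at most $h$, and $|q-q(0)|\le Ch^{-\kappa_0}\eta$ at all these points.

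For small $h$, every point is within $Ch$ of $l$ orbit points that are mutually $h$-separated. Lagrange interpolation at these points, with Rolle's theorem for the remainder, gives

$$\|q'\|_\infty\le C(\eta h^{-\kappa}+\Lambda h^{l-1}).$$

After enlarging $C$, this holds for all $h\le1$. Take $h=\min\{1,\eta^{1/(l-1+\kappa)}\}$. □

**Lemma 4.** *Suppose each statistic in (3) has second moment at most $C$, and the first two derivatives of $\beta\mapsto E(T^{(k)}\mid\beta)$ are bounded by $C$. Let $(\mu,G)$ be the true pair, and put $\Delta_k=m_k(\cdot;\hat\mu,\hat G)-m_k(\cdot;\mu,G)$. Then*

$$\sum_kE\|\Delta_k\|\le CdJ^{-2/5},\qquad \sum_kE\sup_z\Big|\int_0^z\Delta_k\Big|\le CdJ^{-1/2}.$$

*Proof.* The functions $m_k$ are uniformly bounded and Lipschitz, so the net in Section 2.2 exists. Also $\|m_k''\|\le C$. For independent, equally spaced responses with bounded variances, the standard smoothing spline bound is $E\|\hat m_k-m_k\|^2\le CJ^{-4/5}$ (Wahba, 1990; Eggermont and LaRiccia, 2009). Together with Doob's maximal inequality, this gives $E\mathcal D(\mu,G)\le CdJ^{-2/5}$.

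The net ensures that $\mathcal D(\hat\mu,\hat G)\le\mathcal D(\mu,G)+2dJ^{-9/10}$. Apply the triangle inequality to both terms of (3). Replacing Riemann sums by integrals costs $C/J$ for each $k$. □

### A.2 Proof of Theorem 1

(a) Equality of the void probabilities gives

$$\tilde\mu-\mu=p(\mu+\log W)$$

for every total exposure $W$. If $\mu$ is constant, the claim follows. Otherwise $p(t+\log W)=p(t+\log W')$ on the interval $I$, and hence on $\mathbb R$ by analyticity. Every element of the dense group $\Gamma$ is then a period of $p$. So $p$ is constant.

(b) Here $\Gamma\subset(2\pi/\omega)\mathbb Z$ for some $\omega>0$. Choose $\gamma\in(0,1)$ with $\pi^2(\gamma^{-2}-1)/6<\sigma^2$. For $0<\operatorname{Re}s<1$ there is a constant $k_s$, positive when $s$ is real, such that

$$\zeta^s=k_s\int_0^\infty(1-e^{-\zeta u})u^{-1-s}\,du,\qquad\zeta>0.$$

For small $\delta\ge0$, the function $\zeta^\gamma+\delta\operatorname{Re}\zeta^{\gamma+i\omega}$ therefore has a positive Lévy density. It is the Laplace exponent of a positive random variable $V_\delta$, and

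$$H_\delta(t):=E\exp(-e^tV_\delta)=H_0(t+\pi_\delta(t)),$$

where $H_0(t)=\exp(-e^{\gamma t})$ and $\pi_\delta(t)=\gamma^{-1}\log(1+\delta\cos\omega t)$.

If $Z$ is an independent unit exponential variable, $H_\delta$ is the survival function of $\log Z-\log V_\delta$. Dominated convergence shows that the mean $a_\delta$ and the variance of $\log V_\delta$ are continuous at $\delta=0$. The variance there is $\pi^2(\gamma^{-2}-1)/6$. Hence the law $G_\delta$ of $\log V_\delta-a_\delta$ satisfies (A2) for small $\delta$.

Let $\nu(z)=Mz/2$. For small $\delta>0$, the pairs

$$(\nu+a_\delta-a_0,\ G_\delta)\qquad\text{and}\qquad(\nu+\pi_\delta(\nu+\log w_1-a_0),\ G_0)$$

are admissible. Each $\log(W/w_1)$ is a period of $\pi_\delta$, so both pairs have void probabilities $H_\delta(\nu+\log W-a_0)$. Their trends do not differ by a constant. □

### A.3 A stability inequality

**Lemma 5.** *Let $d\ge3$ and $0<\epsilon\le1$. Suppose that*

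$$\|H(\mu+\log k)-\tilde H(\tilde\mu+\log k)\|_\infty\le\epsilon,\qquad k=1,\ldots,d.$$

*Put $r=|I|$ and $\theta=d/\{d+\log^+(1/r)\}$. Then*

$$\|\tilde\mu-\mu\|_*\le C\epsilon+Cr\min(1,e^{Cd}\epsilon^{c\theta}),$$

*where the second term is zero if $r=0$.*

*Proof.* The hypothesis for $k=1$ and Lemma 1 give $|\tilde\mu-\phi(\mu)|\le C\epsilon$. Thus

$$\|\tilde\mu-\mu\|_*\le C\epsilon+r\sup_I|p'|.$$

Since $|p'|\le C$ on $I$, it suffices to fix $r>0$ and $t_0\in I$ and prove

$$|p'(t_0)|\le e^{Cd}\epsilon^{c\theta}. \tag{A.2}$$

Let $T=[-M-2,M+2]$ and

$$f_k(t)=H(t+\log k)-\tilde H(\phi(t)+\log k),\qquad k\le d.$$

By Lemma 1, these functions are holomorphic and bounded by 2 on a fixed neighborhood of $T$. On $I$ they are bounded by $C\epsilon$.

*Bounded $d$.* Lemma 2 with $S=I$ gives $|f_2|,|f_3|\le C\epsilon^{c/\{1+\log^+(1/r)\}}$ on $T$. By Lemma 1,

$$|p(t+\log k)-p(t)|\le C|f_k(t)|,\qquad t\in T,\quad k=2,3.$$

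Apply Lemma 3 to $p(t_0+\cdot)$, with $a=\log2$, $b=\log3$ and $l=2$. This proves (A.2) for all $d$ below any fixed bound.

*Large $d$.* Put $m=\lfloor d/B\rfloor$, where $B\ge6$ is a large constant to be chosen. By the preceding case, we may assume that $m$ exceeds a fixed large constant. The constants $C_0$ and $c_0$ below do not depend on $B$.

*Step 1: enlarge the interval.* Let $S\subset I$ be an interval of length $\min(r,e^{-m})$ that contains $t_0$. In Lemma 2, $U(t)\ge m$ for $|t-t_0|\le e^{-m}$, while $\max_SU\le3+m+\log^+(1/r)$. Therefore

$$|f_k(t)|\le\epsilon_1:=C\epsilon^{c\theta/B},\qquad |t-t_0|\le e^{-m},\quad k\le d. \tag{A.3}$$

We may assume $\epsilon_1\le e^{-2d}$, since otherwise (A.2) follows from $|p'|\le C$. Note also that $B^m\le e^d$.

*Step 2: compare the transforms at arguments of order $m$.* Define

$$h(s)=H(t_0+\log m+s),\qquad \tilde h(s)=\tilde H(\phi(t_0)+\log m+s),$$

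and put $D=h-\tilde h$ and $\lambda=\tilde h'$. Lemma 1(a) gives

$$|\lambda(s)|\ge e^{-C_0m},\qquad -1\le s\le4. \tag{A.4}$$

Let $\nu$ be the law of $\exp(-e^{t_0+\xi})$ under $G$ minus the law of $\exp(-e^{\phi(t_0)+\xi})$ under $\tilde G$. Then $\int x^k\,d\nu=f_k(t_0)$. For $s\in[0,3]$ we have $D(s)=\int x^{m+y}\,d\nu$, with $y=m(e^s-1)\in[0,20m]$. Expand

$$x^{m+y}=\sum_{l\ge0}\binom yl x^m(x-1)^l.$$

The sum $\sum_l|\binom yl|$ is at most 2 for $0\le y\le1$ and is submultiplicative in $y$. It is therefore at most $2^{20m}$.

For $l\le d-m$, (A.3) gives $|\int x^m(x-1)^l\,d\nu|\le2^d\epsilon_1\le B^{-m}$. For larger $l$, the integrand has modulus at most $(m/d)^m\le B^{-m}$. Hence $|D|\le2\cdot2^{20m}B^{-m}$ on $[0,3]$. If $B$ is large enough, (A.4) now gives

$$6|D(s)|/\lambda(s)^2\le B^{-m/2},\qquad0\le s\le3. \tag{A.5}$$

*Step 3: find two approximate periods on many short intervals.* Put

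$$q(s)=p(t_0+\log m+s)-p(t_0),$$

so that $\tilde h(s+q(s))=h(s)$. By (A.5) and the monotonicity of $\tilde h$, for $s\in[0,3]$ the number $q(s)$ is the root in Lemma 1(b) with $x=D(s)$. In particular, $|q|\le1/4$ there. Differentiating twice and using (A.4) gives $|q''|\le e^{Cm}$ on $[0,3]$.

Write $s_k=\log(k/m)$. For $m<k\le6m$ and $|u|\le e^{-m}$,

$$f_k(t_0+u)=\tilde h\{s_k+u+q(s_k+u)\}-\tilde h\{s_k+u+p(t_0+u)-p(t_0)\}.$$

Both arguments lie in $[-1,4]$. By (A.3) and (A.4),

$$|q(s_k+u)-\{p(t_0+u)-p(t_0)\}|\le e^{C_0m}\epsilon_1. \tag{A.6}$$

Now redefine

$$S=\bigcup_{m<k\le2m}[s_k-e^{-m},s_k+e^{-m}]\subset[0,1].$$

Using (A.6) at $k$, $2k$ and $3k$, we obtain

$$|q(s+a)-q(s)|\le2e^{C_0m}\epsilon_1,\qquad s\in S,\quad a\in\{\log2,\log3\}. \tag{A.7}$$

Consecutive centers are at least $1/(2m)$ apart, and each interval carries the fraction $1/m$ of the length of $S$. Thus

$$\max_SU\le\frac{m+3}m+\frac2m\sum_{i=1}^m\Big(1+\log\frac{4m}i\Big),$$

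which is bounded by an absolute constant. Since $U\ge1$, Lemma 2 applies on the $1/2$-neighborhood of $[0,3]$ with an absolute exponent $c_0\in(0,1]$.

*Step 4: extend the periods to a fixed interval.* The function $q$ need not be holomorphic on a fixed neighborhood. We therefore truncate its series and clear denominators.

Let $L$ be the largest integer with $B^{-mL}\ge\epsilon_1$. Then $L\ge2$ and $B^{-2mL}\le\epsilon_1$. Let $q_L$ be the sum of the first $L$ terms of the series in Lemma 1(b), with $x=D(s)$. By (A.5),

$$|q-q_L|\le B^{-mL/2}\quad\text{on }[0,3]. \tag{A.8}$$

On the strip $|\operatorname{Im}s|<1/2$ we have $|\lambda|\le1$ and $|D|\le2$. Lemma 1(b) shows that $\lambda^{2L}q_L$ is holomorphic there and bounded by $12^L/2$. For $a\in\{\log2,\log3\}$, the function

$$F(s)=12^{-L}\lambda(s)^{2L}\lambda(s+a)^{2L}\{q_L(s+a)-q_L(s)\}$$

is therefore holomorphic and bounded by one on the strip.

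Take $B\ge e^{C_0}$, so that $e^{C_0m}\epsilon_1\le\epsilon_1^{1/2}\le B^{-mL/2}$. Then (A.7) and (A.8) give $|F|\le B^{-mL/2}$ on $S$. Lemma 2 gives $|F|\le B^{-c_0mL/2}$ on $[0,3]$. By (A.4) and (A.8), for $0\le s\le\log3$,

$$|q(s+a)-q(s)|\le\big(12e^{4C_0m}B^{-c_0m/2}\big)^L+2B^{-mL/2}.$$

Fix $B$ so that also $B^{c_0/4}\ge12e^{4C_0}$. The right side is then at most $3B^{-c_0mL/4}\le3\epsilon_1^{c_0/8}$.

*Step 5: return to $t_0$.* Lemma 3 with $l=2$ gives $|q'|\le e^{Cm}\epsilon_1^c$ on $[0,\log6]$. Use (A.6) with $k=2m$, at both $u$ and $0$, to obtain

$$|p(t_0+u)-p(t_0)|\le e^{Cm}\epsilon_1^c,\qquad|u|\le e^{-m}.$$

Since $|p''|\le C$, Taylor's formula with $u=e^{-m}\epsilon_1^{c/2}$ gives $|p'(t_0)|\le e^{Cm}\epsilon_1^{c/2}$. This proves (A.2). □

### A.4 Proof of Theorem 2

For the upper bounds we may assume that $J$ is large, because the loss is at most $2M$.

**Upper bound for $n\ge C_*\log J$.** Use the statistics (5), and write $x=\exp(-e^\beta)$. The conditional mean $b(x)$ of $T^{(1)}$ is the Bernstein polynomial of $f$. Its first three derivatives are bounded by 6, and

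$$b'(x)=mE\{f((Y+1)/m)-f(Y/m)\},\qquad Y\sim\operatorname{Bin}(m-1,x).$$

Thus $0\le b'\le3$. Convexity of $f$ and $f'$ gives $b'(x)\ge f'(x(m-1)/m)\ge c$ for $x\ge x_*$. Hoeffding's inequality gives $b'(x)\le Ce^{-cm}$ for $x\le x_*/4$.

Given $\beta$, the sum in $T^{(2)}$ is independent of the factor before it. That factor lies in $[0,3]$ and has mean $xb'(x)$. The sum has mean $L_m(x)=\sum_{l\le m}(1-x)^l/l$, and its root mean square is at most $\sum_l(1-x)^{l/2}/l\le\log(2/x)$. Hence

$$E(T^{(2)}\mid\beta)=xb'(x)L_m(x),\qquad E\{(T^{(2)})^2\mid\beta\}\le9x\log^2(2/x)\le C.$$

We have $L_m\le\log(1/x)$, $|L_m'|\le x^{-1}$, $|L_m''|\le x^{-2}$ and $d/d\beta=(x\log x)\,d/dx$. The derivative conditions of Lemma 4 follow. Considering $x\le x_*/4$ and $x>x_*/4$ separately, we also get

$$0\le xb'(x)\{\log(1/x)-L_m(x)\}\le b'(x)(1-x)^m\le Ce^{-cn}.$$

Let $\chi(z)$ be the expectation of $xb'(x)\log(1/x)$ at time $z$. This function is uniformly Lipschitz, and $\chi\ge c$ because $P(|\xi|\le2\sigma)\ge3/4$. Moreover,

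$$\mu'=-m_1'/\chi,\qquad|m_2-\chi|\le Ce^{-cn}.$$

The same relations hold for $(\hat\mu,\hat G)$, with a function $\hat\chi$. Subtracting gives

$$\Big(\hat\mu-\mu+\frac{\Delta_1}{\hat\chi}\Big)'=\Delta_1\Big(\frac1{\hat\chi}\Big)'+m_1'\Big(\frac1\chi-\frac1{\hat\chi}\Big).$$

Therefore $\|\hat\mu-\mu\|_*\le C(\|\Delta_1\|+\|\Delta_2\|+e^{-cn})$. For $C_*$ large, Lemma 4 bounds the risk by $CJ^{-2/5}$.

**Upper bound for $3\le n<C_*\log J$.** Use the statistics (4), whose means are $H(\mu+\log k)$. Lemma 4 applies. Each $\Delta_k$ is uniformly bounded and Lipschitz, so $\|\Delta_k\|_\infty\le C\|\Delta_k\|^{2/3}$. Since $d\le\log J$, Markov's inequality gives

$$P\Big(\max_k\|\Delta_k\|_\infty>J^{-1/10}\Big)\le CJ^{-1/5}. \tag{A.9}$$

Off this event, apply Lemma 5 with $\epsilon=J^{-1/10}$. If $r\le e^{-\sqrt{d\log J}}$, its second term is at most $Ce^{-\sqrt{d\log J}}$. Otherwise $\theta\ge\frac12\sqrt{d/\log J}$, and that term is at most

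$$C\exp\{Cd-c\sqrt{d\log J}\}.$$

Choose $c_*$ so small that the first term in the exponent is at most half the size of the second. The risk is then at most $Ce^{-c\sqrt{d\log J}}$. Finally, $d\ge cn$ in this range.

**Lower bound $cJ^{-2/5}$.** Take $G=N(0,\sigma^2)$ and reveal all $\beta_j$. The usual Gaussian regression lower bound applies (Tsybakov, 2009, Chapter 2). Choose its disjoint bumps to have integral zero, so that their separation is the same in $\|\cdot\|_*$ as in $\|\cdot\|$. This also proves the whole lower bound when $n>\log J$.

**Lower bound $ce^{-C\sqrt{n\log J}}$.** For every $n,K\ge1$ we construct two random-effects laws whose void probabilities agree to order $K$ after a change of scale in the trend.

Let $V$ have a gamma law with integer shape $\alpha$ and rate $\rho$. Choose these so that $E\log V=0$ and $\operatorname{Var}(\log V)\le\sigma^2/2$. Let $G_0$ be the law of $\log V$, with corresponding function $H_0$.

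For a real polynomial $P(x)=\sum_la_lx^l$, write $\|P\|_1=\sum_l|a_l|$ and define

$$v_P(u)=\sum_la_l\frac{e^{-nu}(nu)^l}{\alpha(\alpha+1)\cdots(\alpha+l-1)}.$$

The denominator is at least $l!$, so $|v_P|\le\|P\|_1$. Direct integration gives

$$E\{e^{-\zeta V}v_P(V)\}=(\rho x/n)^\alpha P(x),\qquad x=\frac n{n+\rho+\zeta}. \tag{A.10}$$

Let $x_k=n/(n+\rho+k)$ for $0\le k\le n$. Consecutive nodes are at least $c/n$ apart. Surround them by discs of radius $\varrho=c'/n$, where $c'$ is so small that $\varrho$ is below a quarter of the smallest spacing and $|\zeta(x)-k|\le1/4$ on the $k$th disc.

Let $0<\delta\le1/2$. On the disc with $k=0$, put $g_0=0$. On the other discs, put $t=\log\{\zeta(x)/k\}$ and

$$g_k(x)=\Big(\frac n{\rho x}\Big)^\alpha\{H_0(\log k+(1+\delta)t)-H_0(\log k+t)\}.$$

By Lemma 1(a), these functions are holomorphic and bounded by $Cn^\alpha\delta$.

Let $P$ be the Hermite interpolant that matches the derivatives of $g_k$ of orders $0,\ldots,K-1$ at each $x_k$. It has real coefficients. With $Q(x)=\prod_k(x-x_k)^K$, Hermite's formula reads

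$$P(x)=\sum_{k=0}^n\frac1{2\pi i}\oint_{|y-x_k|=\varrho}\frac{Q(y)-Q(x)}{y-x}\,\frac{g_k(y)}{Q(y)}\,dy.$$

On the $k$th circle,

$$|Q(y)|\ge\{\varrho^{n+1}k!(n-k)!\}^K\ge e^{-CnK}.$$

As a polynomial in $x$, the difference quotient has $\|\cdot\|_1$-norm at most $e^{CnK}$. Hence $\|P\|_1\le\delta e^{CnK}$. Take $\delta=e^{-C_1nK}$, with $C_1$ so large that $\|P\|_1\le\min\{1/2,M/(4\sigma)\}$.

Since $P(x_0)=0$, (A.10) shows that multiplying the gamma density by $1+v_P$ gives a probability density. Under it, $\log V$ has variance at most $\sigma^2$ and mean $\bar\xi$ with $|\bar\xi|\le M/4$. Let $G_1$ be the law of $\log V-\bar\xi$ under this density. For $0<r\le r_0:=\min(1,M)/2$, set

$$\mu_0(z)=(1+\delta)rz,\qquad\mu_1(z)=rz+\bar\xi.$$

Both $(\mu_0,G_0)$ and $(\mu_1,G_1)$ are admissible, both trends have range at least $r$, and $\|\mu_0-\mu_1\|_*=\delta r/\sqrt{12}$.

Regard the difference of their $k$th void probabilities as a function of $t=rz$. It is holomorphic and bounded by 2 on $|t|<1$. By (A.10) and the interpolation conditions, it has a zero of order at least $K$ at the origin. Schwarz's lemma bounds it by $2r^K$ on $[0,r]$. By inclusion and exclusion, the two laws of the full data are within $J3^nr^K$ in total variation. Le Cam's two-point bound gives

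$$R_{n,J}\ge R_{n,J}(r)\ge cre^{-C_1nK}\qquad\text{whenever }J3^nr^K\le1/2. \tag{A.11}$$

For $n\le\log J$, take $K=\lceil\sqrt{(\log J)/n}\rceil$ and $r=r_0(2J3^n)^{-1/K}$. Then (A.11) gives $R_{n,J}\ge ce^{-C\sqrt{n\log J}}$. □

### A.5 Proof of Theorem 3

The lower bound of order $J^{-2/5}$ holds in both parts. To see this, add the bumps used above, which vanish at the endpoints, to the trend $r(z-1/2)$. For large $J$, the estimator uses (4) with $d=n$.

(a) Constants in this part may depend on $n$. Take $(\tilde\mu,\tilde G)=(\hat\mu,\hat G)$ and put

$$\omega=\max_{k\le3}\sup_z\Big|\int_0^z\Delta_k\Big|\le1.$$

For $k\le3$, define

$$e_k:=\phi(\mu+\log k)-\hat\mu-\log k=-\Delta_k\int_0^1(\tilde H^{-1})'(m_k+u\Delta_k)\,du.$$

By Lemma 1, the last integral is uniformly bounded and Lipschitz in $z$. Hence $\|e_1\|\le C\|\Delta_1\|$, and integration by parts gives $\sup_z|\int_0^ze_k|\le C\omega$.

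For $k=2,3$, let $g(t)=p(t+\log k)-p(t)$. Then $g(\mu)=e_k-e_1$. Using $|\mu'|\le3M$ and integrating by parts again,

$$\int_Ig^2\le C\int_0^1g(\mu(z))^2\,dz\le C\omega\|g\|_{C^1(I)}.$$

All derivatives of $g$ are uniformly bounded, and $\log3\le|I|\le2M$. For every $\tau\in(0,1)$, the Gagliardo–Nirenberg inequality therefore gives $\|g\|_{C^1(I)}\le C_\tau\|g\|_{L_2(I)}^{1-\tau}$. It follows that

$$\sup_I|g|\le C_\tau\omega^{(1-\tau)/(1+\tau)}.$$

Cover $I$ by intervals $[t_1,t_1+\log3]\subset I$. For each, apply Lemma 3 to $p(t_1+\cdot)$ with $a=\log2$ and $b=\log3$. Taking $\tau$ small and $l$ large gives $\sup_I|p'|\le C\omega^{4/5}$. Since $\hat\mu-\mu=p(\mu)-e_1$, Lemma 4 and Jensen's inequality give

$$E\|\hat\mu-\mu\|_*\le CE\|\Delta_1\|+C(E\omega)^{4/5}\le CJ^{-2/5}.$$

(b) The upper bound follows from (A.9) and Lemma 5, whose exponent is nondecreasing in the range. Factors depending on $n$ or $r$ are absorbed for large $J$ by changing the constant in the exponent.

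If $\log(1/r)\le n$, then $\theta\ge1/2$, and the lower bound of order $J^{-2/5}$ suffices. Otherwise use (A.11) with $K=\lceil\log(2J3^n)/\log(1/r)\rceil$. This gives

$$R_{n,J}(r)\ge c_{n,r}J^{-C_1n/\log(1/r)}\ge c_{n,r}J^{-2C_1\theta}.$$

□

### A.6 Proofs for Section 4

**Proof of Corollary 2.** With integer exposures, the data can be generated from $N=\sum_iw_i$ unit-exposure responses per group. Divide them into blocks of sizes $w_i$ and record whether each block is entirely zero. The risk lower bounds in (a) and (b) now follow from Theorem 2.

For the risk upper bound in (a), choose total exposures $W_1<W_2$ and $W_3=W_1+W_2$. Use two unequal exposures if they exist, and otherwise use $w_1,2w_1,3w_1$. After division by $\gcd(W_1,W_2)$, a prime factor of $W_3$ divides neither $W_1$ nor $W_2$. Hence $W_2/W_1$ and $W_3/W_1$ are multiplicatively independent.

Use the three corresponding void indicators in (3). The bounded-$d$ proof of Lemma 5 applies to the trends shifted by $\log W_1$, with $a=\log(W_2/W_1)$ and $b=\log(W_3/W_1)$. The argument following (A.9) then gives the bound $Ce^{-c\sqrt{\log J}}$, with constants depending on the exposures.

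In (b), every integer up to $N=2^n-1$ is a total exposure. The argument following (A.9) applies to the corresponding void indicators, with $d=\min(N,\lfloor c_*\log J\rfloor)$.

For (c), Theorem 1 shows that identification fails exactly when $\log x/\log(1+x)$ is rational. This function is continuous and strictly increasing on $(1,\infty)$, so the exceptional values are countable and dense.

At each exceptional value, two admissible pairs with a positive separation have the same law. Choose any $J$ large enough that $e_J$ is less than a quarter of that separation. For nearby $x$, the laws of the data remain within $1/2$ in total variation, so $R_{2,J}>e_J$. Thus, for every $J_0$, the set of $x$ with $R_{2,J}>e_J$ for some $J\ge J_0$ contains an open dense set. Baire's theorem gives a nonexceptional $x$ in all these sets. □

**Proof of Proposition 1.** For a nonempty set $A$ of units, let $E_A(\beta)=\sum_{i\in A}e^{x_i\beta}$ and $f_A=e^{-E_A}$. Keep one set for each distinct function $E_A$, and fix $K$.

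The bounded functions $1$ and $f_A^{(l)}$, $0\le l<K$, are linearly independent. To see this, let $\beta\to\infty$ in a linear relation. The constant term must vanish. Since $f_A^{(l)}\sim(-E_A')^lf_A$, a nonzero combination for one set $A$ has order $e^{c_A\beta}f_A$. Distinct functions $E_A$ differ by an exponentially growing amount. One combination would therefore dominate all the others, which is impossible.

Let $G_0=N(0,\sigma^2/2)$. The Gram matrix of these functions in $L_2(G_0)$ is invertible. Hence, for small $\delta>0$, their span contains a function $v$ with $\|v\|_\infty\le C_K\delta$, $\int v\,dG_0=0$, and

$$\int f_A^{(l)}(1+v)\,dG_0=(1+\delta)^l\int f_A^{(l)}\,dG_0,\qquad l<K.$$

Fix $\delta$ small, center the law $(1+v)\,dG_0$, and use the two linear trends from Section A.4. By Taylor's formula, their void probabilities differ by at most $C_Kr^K$. Taking $r=c_KJ^{-1/K}$ gives $R_{n,J}\ge c_K'J^{-1/K}$. The first claim follows because $K$ is arbitrary.

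If three covariates coincide, retain those three responses, rescale $\beta_j$, and apply Theorem 2. □

## References

Baker, A. (1975). *Transcendental Number Theory*. Cambridge University Press.

Beyhum, J., G. Dhaene, C. Pakel, and M. Weidner (2026). Approximate operator inversion for average effects in nonlinear panel models. arXiv:2605.05037.

Bonhomme, S. (2012). Functional differencing. *Econometrica 80*, 1337–1385.

Brinch, C. N. (2008). Non-parametric identification of the mixed hazards model with interval-censored durations. Discussion Paper 539, Statistics Norway.

Chamberlain, G. (2010). Binary response models for panel data: Identification and information. *Econometrica 78*, 159–168.

Davezies, L., X. D'Haultfœuille, and M. Mugnier (2020). Fixed effects binary choice models with three or more periods. arXiv:2009.08108.

Dhaene, G. and M. Weidner (2023). Approximate functional differencing. arXiv:2301.13736.

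Eggermont, P. P. B. and V. N. LaRiccia (2009). *Maximum Penalized Likelihood Estimation, Volume II: Regression*. Springer.

Elbers, C. and G. Ridder (1982). True and spurious duration dependence: The identifiability of the proportional hazard model. *Review of Economic Studies 49*, 403–409.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications, Volume II* (Second ed.). Wiley.

Fine, N. J. and H. S. Wilf (1965). Uniqueness theorems for periodic functions. *Proceedings of the American Mathematical Society 16*, 109–114.

Fisher, R. A. (1922). On the mathematical foundations of theoretical statistics. *Philosophical Transactions of the Royal Society A 222*, 309–368.

Heckman, J. and B. Singer (1984). A method for minimizing the impact of distributional assumptions in econometric models for duration data. *Econometrica 52*, 271–320.

Honoré, B. E. (1993). Identification results for duration models with multiple spells. *Review of Economic Studies 60*, 241–246.

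Hwang, Y., E. R. Lee, D. Cho, and Q. Zhang (n.d.). A simple spline-based multilevel modeling approach for complex data. Manuscript.

Ishwaran, H. (1996). Uniform rates of estimation in the semiparametric Weibull mixture model. *The Annals of Statistics 24*, 1572–1585.

Lee, J. and E. H. Kennedy (2026). Minimax rates for learning smooth populations of parameters. arXiv:2610.04135.

Lepski, O., A. Nemirovski, and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields 113*, 221–253.

Lévy, P. (1937). *Théorie de l'addition des variables aléatoires*. Gauthier-Villars.

McCulloch, C. E. and J. M. Neuhaus (2011). Misspecifying the shape of a random effects distribution: Why getting it wrong may not matter. *Statistical Science 26*, 388–402.

Mullahy, J. (1986). Specification and testing of some modified count data models. *Journal of Econometrics 33*, 341–365.

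Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.

Ridder, G. (1990). The non-parametric identification of generalized accelerated failure-time models. *Review of Economic Studies 57*, 167–181.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *The Annals of Statistics 10*, 1040–1053.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wahba, G. (1990). *Spline Models for Observational Data*. SIAM.
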